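# Minimax Generalization Bounds for the Fisher GAN Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

The critic of Fisher GAN approximates the Chi-squared distance between two distributions. Mroueh and Sercu bounded its error by an approximation term plus a statistical term, which is at best of order $n^{-1/2}$ and requires bounded critics. We determine the minimax statistical term without boundedness or convexity of the critic class, and without assumptions on the distributions. Suppose that the rescaled and clipped critics have uniform entropy at most $V\epsilon^{-p}$, and let $D$ be the value of the Fisher IPM. For $p<2$ the optimal error relative to $D$ is of order $\big(V\log(1/D)/(nD^2)\big)^{2/(2+p)}$. We also find the optimal rates for $p=2$ and $p>2$, including all logarithms. One estimator, with no tuning parameter, attains all of them. The proof rests on a new local entropy bound for scale invariant classes.

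## 1 Introduction

A Generative Adversarial Network [1] trains its generator against a critic, and the critic is learned from samples. In Fisher GAN [2] the critic maximizes a mean discrepancy divided by a pooled second moment norm. At full capacity this Fisher Integral Probability Metric (IPM) is the Chi-squared distance $\chi_2$. The generalization theorem of Mroueh and Sercu [2, Theorem 3] splits the error of a learned critic into an approximation error and a statistical error. It assumes uniformly bounded critics and a saddle point with a bounded Lagrange multiplier.

Faster rates follow from later work. Maximizing a Fisher criterion amounts to minimizing a square loss [3], and sharp oracle inequalities for the square loss are known under entropy conditions [4, 5]. These results do not use the scale invariance of the Fisher IPM. The resulting bound deteriorates like $1/D$, where $D$ is the value of the IPM, and small $D$ is the regime that a good generator produces. Work on variational divergence estimation [6, 7] imposes regularity on the distributions, which we do not.

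Our contributions are the following.

1. We prove a generalization bound that keeps the approximation error of [2], with constant one, and has the statistical error shown in Table 1 (Theorem 1). For $p<2$, a fixed relative accuracy needs order $D^{-2}\log(1/D)$ samples, where the square loss bounds need $D^{-2-p}$.
2. We show that this statistical error is optimal, up to a constant depending only on $p$, jointly in the sample size, the entropy constant and $D$ (Theorem 2). The dependence on the confidence level is optimal too.
3. We prove that, in a scale invariant class, covering a ball of radius $\sigma$ to a given relative precision costs only a factor $\log(e/\sigma)$ more than the entropy bound for the whole class (Theorem 3). This is the main new tool.

**Table 1:** Statistical error for fixed $V$, with $\ell=\log(2e/D)$. The factor $C_\infty$ depends on the sup norm of the critics and on the multiplier.

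| | $p<2$ | $p=2$ | $p>2$ | Unbounded critics |
|---|---|---|---|---|
| Fisher GAN bound [2] | $C_\infty n^{-1/2}$ | $C_\infty n^{-1/2}\log n$ | $C_\infty n^{-1/p}$ | no |
| Square loss [3, 4] | $D^{-1}n^{-\frac2{2+p}}$ | $D^{-1}n^{-1/2}\log n$ | $D^{-1}n^{-1/p}$ | yes |
| This paper (optimal) | $D^{-1}(D^p\ell/n)^{\frac2{2+p}}$ | $\sqrt{\ell}\,n^{-1/2}\log n$ | $n^{-1/p}$ | yes |

## 2 Learning the Critic of the Fisher IPM

### 2.1 Framework

**Rayleigh quotient.** Let $\mathbb P,\mathbb Q$ be distributions on a measurable space $\mathcal X$. Put $\mu=(\mathbb P+\mathbb Q)/2$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$. Define
$$\mathcal E(f)=\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f,\qquad \Omega(f)=\|f\|^2,\qquad R(f)=\frac{\max\{\mathcal E(f),0\}}{\|f\|},$$
with $R(f)=0$ unless $0<\|f\|<\infty$. For a symmetric class $\mathcal H$ of real functions, the Fisher IPM is $d_{\mathcal H}(\mathbb P,\mathbb Q)=\sup_{f\in\mathcal H}R(f)$.

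Let $\eta=d(\mathbb P-\mathbb Q)/d(\mathbb P+\mathbb Q)$, so that $|\eta|\le1$ and $\mathcal E(f)=2\langle f,\eta\rangle$. Then $\chi_2=2\|\eta\|\le2$. For $\mathbb P\ne\mathbb Q$ the optimal critic is $f_\chi=\eta/\|\eta\|$, and [2, Theorem 2]
$$\frac{\chi_2-d_{\mathcal H}}{\chi_2}=\frac12\inf_{f\in\mathcal H,\ 0<\|f\|<\infty}\Big\|\frac f{\|f\|}-f_\chi\Big\|^2=:\mathrm{App}(\mathcal H).\tag{1}$$

**Penalized form.** As in [2, Appendix C] and [3], consider
$$J(g)=\mathcal E(g)-\Omega(g)=\|\eta\|^2-\|g-\eta\|^2,\qquad\text{for which}\qquad \sup_{c\ge0}J(cg)=\tfrac14R(g)^2.\tag{2}$$
Write $[u]=\max\{-1,\min\{1,u\}\}$. Since $|\eta|\le1$, we have $J([g])\ge J(g)$. We therefore work with
$$\mathcal G=\{[cf]:c\ge0,\ f\in\mathcal H\}.$$
This class is *scale invariant*: if $g\in\mathcal G$ and $0<t\le1$, then $[g/t]\in\mathcal G$.

**Capacity.** Let $\mathcal N$ denote covering numbers. Our only assumption is that, for some $V\ge1$ and $p>0$,
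$$\log\mathcal N(\epsilon,\mathcal G,L_2(\nu))\le V\epsilon^{-p}\quad\text{for all }\epsilon\in(0,1]\text{ and all finitely supported probabilities }\nu.\tag{A}$$
By [8], (A) is equivalent to the same bound on the fat-shattering dimension of $\mathcal G$, up to a factor depending on $p$. Here are three examples.

- A cone of finite pseudo-dimension, such as a fixed ReLU architecture with a linear last layer, satisfies (A) for every $p>0$.
- Such a network followed by an arbitrary monotone activation satisfies (A) with $p=1$.
- Such a network $h$ multiplied by a function $u:[0,1]^k\to[1,2]$ from a $\beta$-Hölder ball satisfies (A) with $p=k/\beta$, because $[chu]=[[ch]u]$.

### 2.2 An estimator with two critics

We observe $n$ independent samples from each of $\mathbb P$ and $\mathbb Q$. With unequal sample sizes, the upper bounds apply to the smaller one. Let $\hat{\mathcal E},\hat\Omega,\hat J$ be the empirical versions of $\mathcal E,\Omega,J$. Choose $(g_1,g_2)\in\mathcal G^2$ maximizing
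$$\Lambda(g_1,g_2)=\hat J(g_1)+\hat J(g_2)+\tfrac14\hat\Omega(g_1-g_2)\tag{3}$$
to within $1/n$, and return $\hat g=(g_1+g_2)/2$.

The last term rewards disagreement, which compensates for the lack of convexity of $\mathcal G$. This is a variant of the star and midpoint estimators [9, 5, 10] and of $Q$-aggregation [11, 12].

We assume throughout that suprema and selections are measurable. The constants $C,c>0$ depend only on $p$ and may change from line to line.

## 3 Theory

For $0<D\le2$ and $n\ge V$, put $\ell=\log(2e/D)$ and
$$\varepsilon_n(D)=\min\{D,\ \varepsilon_n'(D)\},\qquad
\varepsilon_n'(D)=\begin{cases}D\Big(\dfrac{V\ell}{nD^2}\Big)^{\frac2{2+p}},&p<2,\\[2mm]\sqrt{\dfrac{V\ell}n}\,\log\dfrac{en}V,&p=2,\\[2mm](V/n)^{1/p},&p>2.\end{cases}$$

**Theorem 1 (Generalization bound).** *Let $\mathcal H$ be symmetric and satisfy (A). Let $n\ge V$ and $\tau\ge1$, and let $\mathbb P,\mathbb Q$ be any distributions with $D=d_{\mathcal H}(\mathbb P,\mathbb Q)>0$.*

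*1) With probability at least $1-e^{-\tau}$,*
$$\frac{\chi_2-R(\hat g)}{\chi_2}\le\underbrace{\mathrm{App}(\mathcal H)}_{\text{approximation error}}+\underbrace{\frac C{\chi_2}\Big(\varepsilon_n(D)+\frac\tau{nD}\Big)}_{\text{statistical error}}.$$
*Moreover $\mathbb E[D-R(\hat g)]\le C\varepsilon_n(D)$.*

*2) If $D>C(\varepsilon_n(D)+\sqrt{\tau/n})$, then with probability at least $1-2e^{-\tau}$ the critic $\hat f=\hat g/\hat\Omega(\hat g)^{1/2}$ is well defined and*
$$\frac{\chi_2-\mathcal E(\hat f)}{\chi_2}\le\mathrm{App}(\mathcal H)+\frac C{\chi_2}\Big(\varepsilon_n(D)+\sqrt{\frac\tau n}\Big).$$

Part 1 scores a critic by its out of sample Rayleigh quotient. Part 2 uses the empirical normalization $\hat\Omega(\hat f)=1$ of [2, Theorem 3], at the cost of a term that does not depend on $V$.

**Theorem 2 (Matching lower bound).** *For every $p>0$ and $V\ge1$ there is a symmetric class $\mathcal H$ on a countable space, satisfying (A) with $CV$ in place of $V$, with the following properties. Let $n\ge V$ and $0<D\le1/4$. Let $\tilde g$ be any estimator, which may output any function.*

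*1) Some pair with $d_{\mathcal H}(\mathbb P,\mathbb Q)=D$ has $\mathbb E[D-R(\tilde g)]\ge c\,\varepsilon_n(D)$. For $p<2$ the pair can be chosen with $\mathrm{App}(\mathcal H)=0$.*

*2) For every $\tau\ge1$, some pair with $d_{\mathcal H}(\mathbb P,\mathbb Q)=D$ has $D-R(\tilde g)\ge c\min\{D,\tau/(nD)\}$ with probability at least $e^{-\tau}/4$.*

By (2), an optimally scaled critic has norm at most $D/2$. The statistical error is therefore governed by small balls of $\mathcal G$.

**Theorem 3 (Local entropy of a scale invariant class).** *Under (A), for every finitely supported probability $\nu$, every $\sigma\in(0,1]$ and every $\epsilon>0$,*
$$\log\mathcal N\big(\epsilon,\{g\in\mathcal G:\|g\|_{L_2(\nu)}\le\sigma\},L_2(\nu)\big)\le CV\Big(\frac\sigma\epsilon\Big)^p\log\frac e\sigma .$$

The closest earlier results that we know are the localized bounds for VC-major classes of Giné and Koltchinskii [13] and Baraud [14]. We borrow their idea of slicing a function by its level sets. A function of norm $\sigma$ has about $\log(1/\sigma)$ relevant dyadic level sets, and locating one of them can already cost $V\log(1/\sigma)$. Treating the slices separately thus loses a logarithm. Lemma 2 in Appendix A locates all of them together at the cost of one.

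**Remark 1 (Scope).** For $D$ of order one, Theorem 1 gives the rates of [4]. The gain is a power of $D$ as $D\to0$. Optimality is meant over the classes satisfying (A), and a particular class can be easier. For instance, finite pseudo-dimension gives the rate $\log n/(nD)$ by [4].

## 4 Conclusion

We have found the minimax statistical error of the Fisher GAN critic for every polynomial entropy growth. When $p<2$, scale invariance lets a nonparametric critic recover a fixed fraction of a discrepancy $D$ from order $VD^{-2}\log(1/D)$ samples, and in general no method needs fewer. The results are statistical. We have not studied the cost of maximizing (3).

## References

[1] I. Goodfellow et al. Generative adversarial nets. NIPS, 2014.

[2] Y. Mroueh and T. Sercu. Fisher GAN. NIPS, 2017. arXiv:1705.09675.

[3] J. Kübler, V. Stimper, S. Buchholz, K. Muandet and B. Schölkopf. AutoML two-sample test. arXiv:2206.08843.

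[4] A. Rakhlin, K. Sridharan and A. Tsybakov. Empirical entropy, minimax regret and minimax risk. Bernoulli, 2017.

[5] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.

[6] X. Nguyen, M. Wainwright and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. arXiv:0809.0853.

[7] S. Sreekumar and Z. Goldfeld. Neural estimation of statistical divergences. arXiv:2110.03652.

[8] M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. Ann. of Math., 2006.

[9] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NIPS, 2007.

[10] V. Kanade, P. Rebeschini and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

[11] G. Lecué and P. Rigollet. Optimal learning with Q-aggregation. Ann. Statist., 2014.

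[12] J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Local risk bounds for statistical aggregation. arXiv:2306.17151.

[13] E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. Ann. Probab., 2006.

[14] Y. Baraud. Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. arXiv:1411.5571.

[15] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.

[16] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.

[17] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# Supplementary Material

Below, $\xi_1,\xi_2,\dots$ are independent uniform signs. We use symmetrization, contraction, Massart's finite class bound and Bernstein's inequality in their standard forms [16].

## A Theorem 3: Local Entropy

In this appendix $\mathcal X$ is the finite support of $\nu$, and norms are those of $L_2(\nu)$. Call a class $\Phi\ni0$ of $[0,1]$-valued functions *$m$-small* if
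$$\mathbb E_\xi\sup_{\phi\in\Phi}\frac1k\sum_{i=1}^k\xi_i\phi(y_i)\le\frac18\qquad\text{for all }k\ge m\text{ and }y_1,\dots,y_k\in\mathcal X.$$

For a nonempty $E\subset\mathcal X$, call $z\in E^m$ a *witness* for $E$ if every $\phi\in\Phi$ with $\phi(z_1)=\dots=\phi(z_m)=1$ satisfies $\nu(E\cap\{\phi>0\})\ge\nu(E)/2$.

**Lemma 1 (Witnesses).** *If $\Phi$ is $m$-small, the witnesses for $E$ have $\nu^m$-measure at least $\nu(E)^m/2$.*

*Proof.* Draw the $z_i$ independently from $\nu(\cdot|E)$. The variable $\sup_\phi\big(m^{-1}\sum_i\phi(z_i)-\int\phi\,d\nu(\cdot|E)\big)$ is nonnegative, and its mean is at most $1/4$ by symmetrization. With probability at least $1/2$ it is at most $1/2$, and then $z$ is a witness. ∎

**Lemma 2 (Volume bound across scales).** *Let $\Phi$ be $m$-small. Let $a$ and $a_1,\dots,a_N\in[a,1]$ be integer powers of two, and let $T\subset\mathcal X^N$. Suppose that for every $x\in T$ and every power of two $s\in[a,1]$ there is $\phi\in\Phi$ with*
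$$\int\phi\,d\nu\le s\qquad\text{and}\qquad\phi(x_i)=1\text{ whenever }a_i\le s.$$
*Then $\nu^N(T)\le2^Na^{-m}\prod_ia_i$.*

*Proof.* Assume $T\ne\emptyset$. For $S\subset\{1,\dots,N\}$, let $T_S$ be the projection of $T$ on the coordinates in $S$. Put $v(S)=\nu^S(T_S)$, with $v(\emptyset)=1$, and
$$G(s)=\max_S\frac{v(S)}{\prod_{i\in S}2\max\{a_i,s\}}.$$
Then $G(1)=1$ and $G(a)\ge\nu^N(T)/(2^N\prod_ia_i)$. It suffices to prove $G(s)\le2^mG(2s)$ for each power of two $s\in[a,1/2]$.

Let $S$ attain $G(s)$, and put $I=\{i\in S:a_i\le s\}$. The other indices in $S$ have $a_i\ge2s$, so $G(2s)\ge2^{-|I|}G(s)$. We show that $|I|<m$.

For $x\in T_S$ and $i\in I$, let $F_i(x)$ be the set of values that can replace $x_i$ without leaving $T_S$. Let $\pi$ be $\nu^S$ conditioned on $T_S$. Summing over coordinate $i$ first, and then using the maximality of $S$, gives
$$\mathbb E_{x\sim\pi}\frac1{\nu(F_i(x))}=\frac{v(S\setminus\{i\})}{v(S)}\le\frac1{2s}.\tag{4}$$

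We now change coordinates one at a time, as one does in the pseudo-cubes of [15]. Draw $x\sim\pi$. Extend it to a point of $T$, and let $\phi$ be the function that the hypothesis gives at scale $s$. Draw signs $(\xi_i)_{i\in I}$ independently of $x$. Visit the indices $i\in I$ in a fixed order. Whenever $\xi_i=-1$, resample coordinate $i$ from $\nu$ conditioned on the set $F_i$ of the current point. Let $y$ be the final point.

Each resampling preserves $\pi$. So, given $\xi$, every intermediate point and $y$ have law $\pi$. In particular $y$ is independent of $\xi$.

If $\xi_i=1$, then $\phi(y_i)=\phi(x_i)=1$. If $\xi_i=-1$, then $\int\phi\,d\nu\le s$ and (4) give $\mathbb E[\phi(y_i)\mid\xi]\le1/2$. Hence
$$\mathbb E_y\mathbb E_\xi\sup_{\phi'\in\Phi}\sum_{i\in I}\xi_i\phi'(y_i)\ge\mathbb E\sum_{i\in I}\xi_i\phi(y_i)\ge\frac{|I|}4 .$$
Since $\Phi$ is $m$-small, this forces $|I|<m$. ∎

*Proof of Theorem 3.* If $\epsilon\ge\sigma$, one ball suffices. Otherwise, take a finite family in $\{g\in\mathcal G:\|g\|\le\sigma\}$ with pairwise distances at least $\epsilon$. It is enough to bound its size. We pass repeatedly to subfamilies, whose members we call survivors, until one is left.

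Let $L=\lceil\log_2(1/\sigma)\rceil+1$, and let $q$ be the least integer with $112\cdot2^{-q}\sigma^2\le\epsilon^2/9$. Put
$$t_j=2^j\sigma,\qquad t_{j,r}=2^{r/q}t_j,\qquad A(g,t)=\{|g|\ge t\}.$$
Let $\theta$ equal $0$ on $[0,2^{-1/q}]$, equal $1$ on $[1,\infty)$, and be linear in between. It is $2q$-Lipschitz. By (A), the class $\Phi=\{\theta(|g|):g\in\mathcal G\}$ has, under every empirical measure, a $1/16$-net of log-size at most $V(32q)^p$. By Massart's bound it is $m$-small with $m=\lceil512V(32q)^p\rceil$.

For $t\le1$, scale invariance gives $\phi_{g,t}:=\theta(|g|/t)\in\Phi$. This function equals $1$ on $A(g,t)$ and vanishes outside $A(g,2^{-1/q}t)$.

**Fixing the sizes of the level sets.** For $0\le j<L$, let $b_j$ be the least power of two that is at least $\max\{\nu(A(g,t_j)),8^{-j}\}$. Since $\sum_j4^j\nu(A(g,t_j))\le4/3$, we have
$$\sum_jt_j^2b_j\le7\sigma^2.\tag{5}$$
The sequence $(b_j)$ is nonincreasing, and its terms lie in a set of at most $3L$ values. So there are at most $16^L$ such sequences. Keep the functions with the most frequent one.

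**Locating the level sets.** For $r=0,\dots,q$ we construct sets $U_j$, common to all survivors $g$, such that
$$\nu(U_j)\le(2-2^{1-r})b_j,\qquad\nu\big(A(g,t_{j,r})\setminus U_j\big)\le2^{-r}b_j\qquad(0\le j<L).\tag{6}$$
For $r=0$, take $U_j=\emptyset$.

Suppose that (6) holds for some $r<q$. Put $E_j(g)=A(g,t_{j,r+1})\setminus U_j$, and call $j$ *active* if $\nu(E_j(g))>2^{-r-1}b_j$. Keep a fraction at least $2^{-L}$ of the survivors that have the same active indices. Inactive indices already satisfy (6) for $r+1$. Active indices have $t_{j,r+1}\le1$.

Let $W(g)\subset\mathcal X^N$ be the product, over the active $j$, of the sets of witnesses for $E_j(g)$. Here $N\le mL$. Set $a_i=b_j$ for the coordinates in block $j$. By Lemma 1,
$$\nu^N(W(g))\ge2^{-L}2^{-qN}\prod_ia_i.$$

The union $T$ of the sets $W(g)$ satisfies the hypothesis of Lemma 2 with $a=8^{-L}$. Indeed, given $x\in W(g)$ and $s$, let $j$ be the least active index with $b_j\le s$. Then $\phi_{g,t_{j,r+1}}$ has integral at most $b_j$, and it equals $1$ on all blocks $j'\ge j$ of $x$. If there is no such $j$, take $\phi=0$. Thus
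$$\nu^N(T)\le2^N8^{mL}\prod_ia_i.$$

By averaging over $T$, some point lies in $W(g)$ for a fraction at least $2^{-6qmL}$ of the survivors. Keep these, and fix one of them, $g'$.

For active $j$, block $j$ of this point is a witness for every surviving $E_j(g)$, and $\phi_{g',t_{j,r+1}}$ equals $1$ on it. Hence $A(g',t_{j,r})$ covers at least half of each $E_j(g)$. Add this set to $U_j$. By (6) for $g'$, the measure of $U_j$ grows by at most $2^{-r}b_j$. This proves (6) for $r+1$.

The $q$ rounds together retain a fraction at least $2^{-7q^2mL}$.

**Building a common envelope.** Let $F(x)=t_{j+2}$, where $j$ is the largest index with $x\in U_j$. Let $F(x)=t_1$ if there is none. By (5) and (6),
$$\|F\|^2\le4\sigma^2+32\sum_jt_j^2b_j\le(16\sigma)^2.$$
If a survivor has $|g(x)|>F(x)$, choose $j\ge0$ with $t_{j+1}\le|g(x)|<t_{j+2}$. Then $j<L$ and $x\in A(g,t_{j,q})\setminus U_j$. Therefore
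$$\int_{|g|>F}g^2\,d\nu\le16\cdot2^{-q}\sum_jt_j^2b_j\le\epsilon^2/9.$$
Replace $F$ by $\min\{F,1\}$, which preserves both bounds. Then $\|g-F[g/F]\|\le\epsilon/3$ for every survivor.

**Covering under the envelope.** The function $F$ takes at most $L+1$ values. On each set $\{F=t\}$, the function $[g/F]$ agrees with $[g/t]\in\mathcal G$. Apply (A) to $\nu(\cdot\mid F=t)$ at precision $\gamma=\epsilon/(100\sigma)$. A fraction at least $\exp(-(L+1)V\gamma^{-p})$ of the survivors falls in the same ball for every $t$.

Any two of these are at distance at most $2\epsilon/3+2\gamma\|F\|<\epsilon$, so only one remains. The original family therefore has log-size at most
$$L\log16+7q^2mL\log2+(L+1)V\gamma^{-p}\le CVL\big(q^{p+2}+(\sigma/\epsilon)^p\big).$$
Since $q\le C\log(e\sigma/\epsilon)$, the theorem follows. ∎

## B Theorem 1: Generalization Bound

Let $X_1,\dots,X_{2n}$ be the pooled sample and $\hat\mu$ its empirical measure. For a fixed $g_0\in\mathcal G$, define
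$$\mathcal D_r=\{g-g_0:g\in\mathcal G,\ \|g-g_0\|\le r\},\qquad\psi(r)=\mathbb E\sup_{h\in\mathcal D_r}\Big|\frac1{2n}\sum_i\xi_ih(X_i)\Big|.$$
The next lemma follows the usual localization argument for aggregation [5, 10, 11].

**Lemma 3 (Oracle inequality).** *Suppose that $\psi(r)\le\rho r$ for all $r\ge\rho$. Put $\Delta=(\hat\Omega-\Omega)(\hat g)-(\hat\Omega-\Omega)(g_0)$. For $\tau\ge1$, with probability at least $1-e^{-\tau}$,*
$$J(\hat g)-|\Delta|\ge J(g_0)-C(\rho^2+\tau/n).$$

*Proof.* Let $h_i=g_i-g_0$. We have
$$2\hat J(\hat g)=\hat J(g_1)+\hat J(g_2)+\tfrac12\hat\Omega(g_1-g_2).$$
So the inequality $2\Lambda(g_1,g_2)\ge\Lambda(g_1,g_0)+\Lambda(g_0,g_2)-2/n$ reads
$$\hat J(\hat g)-\hat J(g_0)\ge\tfrac18\big(\hat\Omega(h_1)+\hat\Omega(h_2)\big)-1/n.\tag{7}$$

We use Talagrand's inequality [16] in the following form. For a class bounded by $4$, with second moments at most $v$, the supremum $Z$ of the absolute deviations of empirical means from their expectations satisfies $Z\le C(\mathbb EZ+\sqrt{vu/n}+u/n)$ with probability at least $1-e^{-u}$.

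Put $\bar\rho=\rho+\sqrt{\tau/n}$ and $r_k=2^k\bar\rho$ for $k\ge0$. Consider the three classes formed by $h$, $g_0h$ and $h^2$, as $h$ ranges over $(\mathcal D_{r_k}+\mathcal D_{r_k})/2$, under each of $\mathbb P$ and $\mathbb Q$. In all six cases $v\le8r_k^2$, and $\mathbb EZ\le C\psi(r_k)$ by symmetrization and contraction. Take $u=\tau+k+3$ and a union bound. With probability at least $1-e^{-\tau}$, for every $k$, all six suprema are at most $C(k+1)2^k\bar\rho^2$.

On this event, let $k$ be the least index with $\max_i\|h_i\|\le r_k$. Then $\Omega(h_1)+\Omega(h_2)\ge(4^k-1)\bar\rho^2/4$. With $h=(h_1+h_2)/2$, we have
$$\Delta=\int(2g_0h+h^2)\,d(\hat\mu-\mu),\qquad(\hat J-J)(\hat g)-(\hat J-J)(g_0)=(\hat{\mathcal E}-\mathcal E)(h)-\Delta.$$
The six suprema control these quantities, and also $(\hat\Omega-\Omega)(h_i)$. Hence (7) gives
$$J(\hat g)-J(g_0)-|\Delta|\ge\big(4^k/32-C(k+1)2^k\big)\bar\rho^2\ge-C\bar\rho^2.\qquad∎$$

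*Proof of Theorem 1.* Write $\varepsilon_n=\varepsilon_n(D)$. By (1), it suffices to bound $D-R(\hat g)$ and $D-\mathcal E(\hat f)$. If $\varepsilon_n=D$, part 1 is trivial and part 2 is vacuous. So assume $\varepsilon_n<D$.

**Choosing the reference critic.** Take $f\in\mathcal H$ with $R(f)>0$ and $R(f)^2\ge D^2-1/n$. Put $g_0=[R(f)f/(2\|f\|)]$. Then
$$\|g_0\|\le D/2,\qquad4J(g_0)\ge D^2-1/n.\tag{8}$$

**Bounding the local complexity.** Let $\rho_0=\sqrt{D\varepsilon_n}$ and fix $r\ge\rho_0$. Define
$$\hat r=\sup_{h\in\mathcal D_r}\|h\|_{L_2(\hat\mu)},\qquad\hat s=\min\{1,\ D/2+\|g_0\|_{L_2(\hat\mu)}+\hat r\}.$$
Symmetrization and contraction give $\mathbb E\hat r\le\bar r:=(r^2+C\psi(r))^{1/2}$. Hence $\mathbb E\hat s\le D+\bar r$. Also $\hat r\le2\hat s$ and $\log(e/\hat s)\le\ell$.

The set $g_0+\mathcal D_r$ lies in $\mathcal B=\{g\in\mathcal G:\|g\|_{L_2(\hat\mu)}\le\hat s\}$. By Theorem 3, its entropy in $L_2(\hat\mu)$ is at most $CV\ell(\hat s/\epsilon)^p$.

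We apply Dudley's chaining bound conditionally on the sample. For a class $\mathcal T\ni0$ of radius $r'$ in $L_2(\hat\mu)$, it bounds the Rademacher average by
$$C\sup_{\substack{h,h'\in\mathcal T\\ \|h-h'\|_{L_2(\hat\mu)}\le\alpha}}\|h-h'\|_{L_1(\hat\mu)}+\frac C{\sqrt n}\int_{\min\{\alpha/8,\,r'\}}^{r'}\sqrt{\log\mathcal N(\epsilon,\mathcal T,L_2(\hat\mu))}\,d\epsilon\tag{9}$$
for any $\alpha\ge0$. The first term is at most $C\alpha$. We claim that
$$\psi(r)\le C\rho_0\bar r.\tag{10}$$

*Case $p<2$.* Put $\delta=\sqrt{V\ell/n}$. Then $\delta\le\rho_0$ and $\delta D^{p/2}=\rho_0^{1+p/2}$. By (9) with $\alpha=0$ and Hölder's inequality,
$$\psi(r)\le C\delta(D+\bar r)^{p/2}\bar r^{1-p/2}\le C\big(\rho_0^{1+p/2}\bar r^{1-p/2}+\delta\bar r\big)\le C\rho_0\bar r.$$

*Case $p=2$.* Take $\alpha=\hat s\sqrt{V/n}$ in (9). This gives $\psi(r)\le C\varepsilon_n\mathbb E\hat s\le C\varepsilon_n(D+\bar r)$. Since $\varepsilon_nD=\rho_0^2$ and $\varepsilon_n\le\rho_0\le\bar r$, (10) follows.

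*Case $p>2$.* It again suffices to prove $\psi(r)\le C\varepsilon_n\mathbb E\hat s$. Put $t_j=\min\{1,2^j\hat s\}$. Write each $g\in\mathcal B$ as the finite sum of the slices
$$g^{(0)}=t_0[g/t_0],\qquad g^{(j)}=t_j[g/t_j]-t_{j-1}[g/t_{j-1}]\quad(j\ge1).$$
The slice $g^{(j)}$ is a 1-Lipschitz function of $t_j[g/t_j]$. The function $[g/t_j]\in\mathcal G$ has empirical norm at most $\hat s/t_j\in[2^{-j},1]$. By Theorem 3, the class of $j$-th slices has entropy at most $CV(j+1)(\hat s/\epsilon)^p$.

Each $j$-th slice is supported on a set of $\hat\mu$-measure at most $4^{1-j}$. So the first term of (9) is at most $C2^{-j}\alpha$ for this class. With $\alpha=2^{j/2}\hat s\,\varepsilon_n$, its Rademacher average is at most
$$C\hat s\,\varepsilon_n\big(2^{-j/2}+\sqrt{j+1}\;2^{-j(p-2)/4}\big).$$
Summing over $j$ and using $\mathcal D_r\subset\mathcal B-\mathcal B$ proves (10).

**Conclusion of part 1.** Solving (10) for $\psi(r)$ gives $\psi(r)\le C\rho_0r$ for all $r\ge\rho_0$. By (2), Lemma 3 and (8), with probability at least $1-e^{-\tau}$,
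$$R(\hat g)^2\ge4J(\hat g)\ge D^2-C(D\varepsilon_n+\tau/n).$$
Since $R(\hat g)\ge0$, this implies $D-R(\hat g)\le C(\varepsilon_n+\tau/(nD))$. When $\varepsilon_n<D$ we have $1/(nD)\le\varepsilon_n$ in all three cases. Integrating over $\tau$ therefore gives the bound in expectation.

**Conclusion of part 2.** By Bernstein's inequality, with probability at least $1-e^{-\tau}$, both $|(\hat\Omega-\Omega)(g_0)|$ and $|(\hat J-J)(g_0)|$ are at most $C(D\sqrt{\tau/n}+\tau/n)$. Intersect this event with that of Lemma 3. Using (7), (8) and $D\ge\sqrt{\tau/n}$, both $\hat J(\hat g)$ and
$$\mathcal E(\hat g)-\hat\Omega(\hat g)=J(\hat g)-\Delta-(\hat\Omega-\Omega)(g_0)$$
are at least $w:=D^2/4-CD(\varepsilon_n+\sqrt{\tau/n})$. The hypothesis makes $w$ positive.

Since $\hat J(\hat g)>0$, we have $\hat\Omega(\hat g)>0$. Finally $\mathcal E(\hat g)\ge w+\hat\Omega(\hat g)\ge2\sqrt{w\hat\Omega(\hat g)}$, so $\mathcal E(\hat f)\ge2\sqrt w\ge4w/D$. ∎

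## C Theorem 2: Lower Bound

**The class.** For $i\ge2$, let $M_i=\lceil2^{4i+8}\exp(V2^{pi})\rceil$, so that $\log M_i\le CV2^{pi}$. The space $\mathcal X$ is a disjoint union of finite blocks, one for each integer $L\ge1$ and each finite nonempty $I\subset\{2,3,\dots\}$. A point of a block consists of a sign $s$, a level in $\{0,\dots,L\}$, and signs $z_{i,w}$ for $i\in I$ and $1\le w\le M_i$.

For $1\le j\le L$, let $e_j=2^js\,\mathbf 1\{\text{level}=j\}$ and $e_{j,i,w}=e_jz_{i,w}$. For an array $\mathbf w=(w_{ji})$ with $1\le w_{ji}\le M_i$, put
$$f_{\mathbf w}=\sum_{j=1}^L\Big(e_j+\sum_{i\in I}2^{-i}e_{j,i,w_{ji}}\Big),$$
extended by zero outside its block. Let $\mathcal H$ consist of all the functions $\pm f_{\mathbf w}$.

**Checking (A).** Fix $\nu$ and $\epsilon$, and let $u=\lceil\log_2(1/\epsilon)\rceil$. Write a positive scale as $\lambda2^{-j_0}$, with $\lambda\in[1,2)$ and $j_0\in\mathbb Z$. On a level $j\ge1$ we have $sf_{\mathbf w}\in[2^{j-1},3\cdot2^{j-1}]$. So $[\lambda2^{-j_0}f_{\mathbf w}]$ equals $s$ when $j>j_0$, and is $O(\epsilon)$ when $j<j_0-u$. Up to $O(\epsilon)$, it is the sum of a step function and a function supported on the window of levels $[j_0-u,j_0]$.

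Blocks and windows of $\nu$-measure at most $\epsilon^2$ can be ignored. This leaves at most $\epsilon^{-2}$ blocks and $(u+1)\epsilon^{-2}$ windows. In each block, $O(\epsilon^{-2})$ balls cover the step functions, because their supports are nested.

On a window, the function is determined uniformly within $O(\epsilon)$ by $\lambda$, rounded to precision $\epsilon$, and by the $w_{ji}$ with $i\le u-(j_0-j)$. The number of choices of these indices has logarithm at most
$$\sum_{k=0}^u\ \sum_{2\le i\le u-k}\log M_i\le CV\epsilon^{-p}.$$
The number of all other choices is polynomial in $1/\epsilon$. Thus (A) holds with constant $CV$.

**The distributions.** Fix a block. Let $\mu$ give mass $4^{-j}$ to level $j\ge1$ and the remaining mass to level $0$, with all signs independent and uniform. The functions $e_j$ and $e_{j,i,w}$ are centered and orthonormal in $L_2(\mu)$.

Given numbers $b_i\ge0$ for $i\in I$, put
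$$d=\frac D{2\sqrt L},\qquad B=\sum_i2^{-i}b_i,\qquad\Gamma=\sum_i4^{-i},\qquad a=d\sqrt{1+\Gamma}-B.$$
We will choose the parameters so that
$$4nb_i^2\le V2^{pi}\ \ (i\in I),\qquad2^L\Big(d+\sum_ib_i\Big)\le\frac12,\qquad\frac34d\,\Gamma\le B\le d.\tag{11}$$
The last condition gives $0\le a\le d-B/3$. Define
$$\eta_{\mathbf w}=\sum_j\Big(ae_j+\sum_ib_ie_{j,i,w_{ji}}\Big),\qquad\mathbb P=(1+\eta_{\mathbf w})\mu,\qquad\mathbb Q=(1-\eta_{\mathbf w})\mu.$$
By (11), $|\eta_{\mathbf w}|\le1/2$, so these are probability measures with average $\mu$. The best critic in $\mathcal H$ is $f_{\mathbf w}$, and
$$d_{\mathcal H}(\mathbb P,\mathbb Q)=\frac{2\sqrt L(a+B)}{\sqrt{1+\Gamma}}=D.$$

**Bounding the value of any estimator.** Draw $\mathbf w$ uniformly, and let $\pi_{ji}$ be the posterior law of $w_{ji}$ given the sample. Then $\mathbb E\sum_w\pi_{ji}(w)^2$ is at most the best probability of guessing $w_{ji}$. Revealing the other indices can only increase that probability.

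Fix the other indices. Let $p_w$ be the density of the sample when $w_{ji}=w$, and let $p_0$ be its density when the $(j,i)$ term is deleted from $\eta_{\mathbf w}$. The latter function is still bounded by $1/2$, so $\int p_w^2/p_0\le(1+2b_i^2)^{2n}$. The guessing probability is therefore
$$\frac1{M_i}\int\max_wp_w\le\frac1{M_i}\Big(\sum_w\int\frac{p_w^2}{p_0}\Big)^{1/2}\le\Big(\frac{e^{4nb_i^2}}{M_i}\Big)^{1/2}\le\frac{4^{-i}}{16}.$$

Let $u_j$ and $u_{j,i,w}$ be the coefficients of $\tilde g/\|\tilde g\|$ in the orthonormal system, taken to be zero if $\|\tilde g\|=0$. Then
$$R(\tilde g)\le2\sum_j\Big(a|u_j|+\sum_ib_i|u_{j,i,w_{ji}}|\Big).$$
Take the posterior expectation, and apply the Cauchy–Schwarz, Bessel and Jensen inequalities. This gives
$$\mathbb ER(\tilde g)\le2\Big(La^2+\sum_{j,i}b_i^2\,\mathbb E\sum_w\pi_{ji}(w)^2\Big)^{1/2}\le2\sqrt L\Big(a+\frac B4\Big)\le D-\frac{\sqrt LB}6.\tag{12}$$

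It remains to satisfy (11) with $\sqrt LB\ge c\,\varepsilon_n(D)$. Let $L_0=\lfloor\log_2(1/(2D))\rfloor$. Then $L_0\ge1$, $L_0\asymp\ell$ and $2^{L_0}D\le1/2$. Note also that $d\le1/8$.

*Case $p<2$.* Take $L=L_0$ and $I=\{i\}$, where $\gamma=2^{-i}$ is the largest power of two with $\gamma\le1/4$ and $\gamma^{2+p}\le VL/(nD^2)$. Take $b_i=d\gamma/\sqrt{1+\gamma^2}$. Then (11) holds and $\sqrt LB\asymp D\gamma^2\asymp\varepsilon_n(D)$. Here $\eta_{\mathbf w}=af_{\mathbf w}$, so $\mathrm{App}(\mathcal H)=0$.

*Case $p>2$.* Take $L=1$, $I=\{i\}$ and $b_i=1/8$, where $2^{-i}$ is the largest power of two not exceeding $\varepsilon_n(D)$. Then (11) holds and $B\asymp\varepsilon_n(D)$.

*Case $p=2$.* Let $k\ge1$ be the least integer with $2^{12k}\ge n/V$. Take
$$L=\min\{k,L_0\},\qquad I=\{3k+1,\dots,4k\},\qquad b_i=2^i\beta,\qquad\beta=\min\{2^{-6k-3},\,d/k\}.$$
Then $4n\beta^2\le V$, $2^Ld\le1/4$ and $2^L\sum_ib_i\le1/4$. Also $B=k\beta\le d$ and $d\,\Gamma\le\min\{d,2^{-6k-3}\}\le B$. So (11) holds, and
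$$\sqrt LB\asymp\min\Big\{D,\ \sqrt{VL/n}\,\log(en/V)\Big\}.$$
If $D\ge\sqrt{V/n}$, then $L\asymp\ell$. Otherwise the minimum equals $D$. In both cases $\sqrt LB\ge c\,\varepsilon_n(D)$.

By (12), some $\mathbf w$ has $\mathbb E[D-R(\tilde g)]\ge c\,\varepsilon_n(D)$. This proves part 1.

**The confidence term.** Take $L=1$, $I=\{i\}$ and $b_i=d\gamma/\sqrt{1+\gamma^2}$, where $\gamma=2^{-i}$ is now the largest power of two with $\gamma\le1/4$ and $2nD^2\gamma^2\le\tau$. Consider the two pairs with $w_{1i}\in\{1,2\}$. Both have $|\eta_{\mathbf w}|\le1/2$ and $d_{\mathcal H}=\chi_2=D$. Their optimal critics are at distance at least $\gamma$. The Kullback–Leibler divergence between their sample laws is at most $8nb_i^2\le\tau$.

By the Bretagnolle–Huber inequality [17], every test between the two pairs errs with probability at least $e^{-\tau}/4$ under one of them. So for one of the pairs, with at least this probability, either $\|\tilde g\|=0$ or $\tilde g/\|\tilde g\|$ is at distance at least $\gamma/2$ from $f_\chi$. On that event
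$$D-R(\tilde g)\ge D\gamma^2/8\ge c\min\{D,\tau/(nD)\}.$$
This proves part 2. ∎
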